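# Minimax Identification of Error-in-Variables Switched Systems in Nearly Linear Time, without Dwell Time or Excitation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the identification of switched ARX systems whose input and output are both measured with noise. Existing guarantees require long dwell times, informative data or low noise, or come at a combinatorial cost. We show that none of these is needed when a model is judged by its distance to the noise-free trajectory. Given $N$ samples of an order $n$ system with fewer than $K$ switches, our algorithm runs in time nearly linear in $N$ and polynomial in $n$, and reports no more switches than occurred. The noise-free data lie within squared distance $\sqrt{nKN}$ of the identified model, in units of the noise variance and up to logarithmic factors. This holds for every input, switching sequence and noise level, and for unstable or coinciding subsystems. The identified subsystems have the true orders and complex coefficients, or real coefficients and order at most $2n$. A lower bound shows that the rate is optimal up to the logarithmic factors.**

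***Index Terms*—Error in variables, switched systems, structured total least squares, minimax estimation.**

## I. Introduction

Switched linear models describe processes that move among several operating regimes, and in most applications they have to be learned from measurements [1]. The difficulty of this task depends on where the noise enters.

For noise that enters as an equation error, a model with the fewest switches can be found in polynomial time, by a greedy sweep [2] or by dynamic programming [3]. These methods need neither a dwell time nor an exciting input. They work because fitting one subsystem to one interval is a convex problem.

Convexity is lost in the error-in-variables (EIV) setting. Moment relaxations [4] and bias-corrected Veronese embeddings [5] grow combinatorially with the order and the number of subsystems. A stochastic optimization approach appears in [6]. The starting point of this paper is the method of Sznaier, Zhang and Camps [7], which compares Gram matrices of short windows on the manifold of positive definite matrices. It is fast, but its guarantee requires a minimum dwell time, separated subsystems, informative data in every window, and noise below a threshold. Its authors name removal of the dwell time as the next goal.

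The obstacle is present even without switching. Simple estimators based on the Gram matrix control the equation error [8], which can be tiny for a model whose trajectories are all far from the data. The geometric distance to the data, or *misfit*, is the Gaussian maximum likelihood criterion, but it is nonconvex and is usually minimized locally [9]. Consistency theorems concern its global minimizer and assume excitation [10]. A semidefinite relaxation is known to be exact at low noise [11]. For signals without an input, convex programming achieves near-minimax denoising, though it does not return a low order model [12].

This paper gives an EIV counterpart of the guarantees in [2], [3]. The main result, Theorem 1, is a nearly linear time algorithm that uses no more switches than the true system. Up to logarithms, its misfit to the *noise-free* data is at most $\sqrt{nKN}$. Its misfit to the measured data is within a factor $1+o(1)$ of the global minimum once the average dwell time $N/K$ is much larger than $n\log^3N$. Theorem 4 gives the matching lower bound. To our knowledge, no method polynomial in the order had such a guarantee, even for $K=1$.

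The algorithm replaces the model by a positive definite matrix, which defines a prefilter. The prefiltered Gram matrix either certifies the current matrix or gives a direction in which to rescale it. The key estimate is that the normalized frequency response of any such matrix traces a curve of length at most $2\pi n$, however ill conditioned the matrix is. This controls the noise for all prefilters at once.

Several ingredients have precedents. Iterated prefiltering goes back to [13], [14], and a convex dual for the related Lawson iteration is studied in [15]. The determinant argument follows rescaling methods for conic feasibility [16]. Gaussian rounding follows [17], and the sweep over time follows [2].

Three relaxations should be kept in mind. We bound the number of switches, rather than the number of subsystems as in [7]. Each identified interval has its own initial conditions. Finally, the misfit guarantee uses either complex coefficients or a doubled order.

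Section II gives background and states the problem, Section III develops the algorithm, and Section IV gives the lower bound. Section V concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Notation

| Symbol | Meaning |
|---|---|
| $n,\ d$ | $n=n_a\ge\max\{n_b,1\}$ and $d=n_a+n_b+1$ |
| $N,\ \ell$ | record length, with $N\ge3$ and $N>n$, and $\ell=\log N$ |
| $I,\ J$ | intervals of consecutive integers in $[1,N]$ |
| $\mathbf M^*$ | conjugate transpose |
| $\Vert\cdot\Vert_2,\ \Vert\cdot\Vert_F,\ \Vert\cdot\Vert_*$ | spectral, Frobenius and nuclear norms |
| $\mathbf S_\pm,\ \lvert\mathbf S\rvert$ | positive and negative parts of a symmetric matrix, and their sum |
| $D(T)$ | $\sqrt{nT\ell}+n\ell^2$ |
| $C$ | a constant, possibly different at each use, depending only on the bound in A.2 |

We count real arithmetic operations, and charge $O(k^3)$ for a symmetric $k\times k$ eigendecomposition.

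### B. The Misfit

A *model* is a nonzero vector $\mathbf m=[a_0\dots a_n\ b_1\dots b_{n_b}]^T\in\mathbb C^d$. Consider a signal $\mathbf x=(y,u)$ on an interval $J$ of length $T>n$. Its residual is

$$(\mathbf T_{\mathbf m}\mathbf x)_t=\sum_{k=0}^{n}a_ky_{t-k}+\sum_{k=1}^{n_b}b_ku_{t-k},\qquad [t-n,t]\subseteq J .$$

The $(T-n)\times2T$ matrix $\mathbf T_{\mathbf m}$ has full row rank. We also write $\mathbf T_{\mathbf m}\mathbf x=\mathbf H^T\mathbf m$, where $\mathbf H$ is the $d\times(T-n)$ matrix of lagged samples. The *misfit* is

$$\mu_J(\mathbf x,\mathbf m)\doteq\min\{\|\mathbf v\|^2:\mathbf T_{\mathbf m}(\mathbf x-\mathbf v)=0\}
=\mathbf x^*\mathbf T_{\mathbf m}^*(\mathbf T_{\mathbf m}\mathbf T_{\mathbf m}^*)^{-1}\mathbf T_{\mathbf m}\mathbf x. \tag{1}$$

We set $\mu_J=0$ if $T\le n$. Shrinking $J$ cannot increase the misfit.

Let $\mathbf Z(\omega)$ be the $d\times2$ matrix defined by

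$$\mathbf m^T\mathbf Z(\omega)=\Big[\textstyle\sum_ka_ke^{-ik\omega},\ \ \sum_kb_ke^{-ik\omega}\Big],$$

and put $\mathbf Z_k=\mathbf Z(2\pi k/T)$ for $0\le k<T$. Let $\hat{\mathbf x}_k\in\mathbb C^2$ be the unitary discrete Fourier transform (DFT) of $\mathbf x$ on $J$. Taking time indices modulo $T$ extends the residual by $n$ leading entries. This *circular residual* has DFT $\mathbf m^T\mathbf Z_k\hat{\mathbf x}_k$. The extra entries play the role of the transient term in [18].

**Lemma 1.** *Given models $\mathbf m_i$, let $\boldsymbol\Gamma=\sum_i\mathbf T_{\mathbf m_i}\mathbf T_{\mathbf m_i}^*$, and suppose that $A_k=\sum_i\|\mathbf m_i^T\mathbf Z_k\|^2>0$ for all $k$. Then*

$$\mathbf r^*\boldsymbol\Gamma^{-1}\mathbf r=\min_{\rho}\sum_k\frac{|\rho_k|^2}{A_k},$$

*where $\rho$ ranges over the DFTs of length $T$ sequences whose last $T-n$ entries equal $\mathbf r$.*

### C. Background Results

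**Fact 1** (Hanson–Wright and sub-Gaussian tails [19]). Let $\mathbf e$ have independent, zero mean, unit variance entries with bounded sub-Gaussian norms. For a fixed real matrix $\mathbf P$, a fixed vector $\mathbf g$ and $\tau\ge1$, each of

$$|\mathbf e^T\mathbf P\mathbf e-\operatorname{tr}\mathbf P|\le C(\sqrt\tau\|\mathbf P\|_F+\tau\|\mathbf P\|_2),\qquad|\mathbf g^T\mathbf e|\le C\sqrt\tau\|\mathbf g\|$$

fails with probability at most $2e^{-\tau}$. Taking real parts extends the first bound to Hermitian $\mathbf P$.

**Fact 2** ([20], [21]). A list of $q\ge p$ real polynomials of degree at most $h$ in $p$ variables realizes at most $(Chq/p)^p$ sign patterns in $\{-,0,+\}^q$.

**Fact 3** (Donsker–Varadhan, as used in [22]). Let $U,V$ be random elements. If $\mathbb E_Ue^{h(U,v)}\le1$ for every fixed $v$, then $\mathbb E\,h(U,V)$ is at most the mutual information $\mathcal I(U;V)$.

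### D. Problem Statement

The noise-free signal $\tilde{\mathbf w}=(\tilde y,\tilde u)$ obeys

$$\tilde y_t=\sum_{k=1}^{n_a}a_k(s_t)\tilde y_{t-k}+\sum_{k=1}^{n_b}b_k(s_t)\tilde u_{t-k},\qquad n<t\le N, \tag{2}$$

with real coefficients. We measure $\mathbf w=\tilde{\mathbf w}+\mathbf e$ on $[1,N]$, and assume only the following.

- **A.1** *Signal.* The signal $\tilde{\mathbf w}$ and the sequence $s_t$ are deterministic. The sequence changes value at most $K-1$ times, where $K$ is unknown.
- **A.2** *Noise.* The entries of $\mathbf e$ are independent with zero mean, and each channel has a known positive variance. We scale both channels to unit noise variance. After scaling, the sub-Gaussian norms are bounded by a known constant.

Random signals independent of $\mathbf e$ are covered by conditioning. Since the size of $\tilde{\mathbf w}$ is arbitrary, so is the signal-to-noise ratio.

**Problem 1.** *Given $\mathbf w$ and $(n_a,n_b)$, partition $[1,N]$ into at most $K$ intervals $I_j$, and find models $\hat{\mathbf m}_j$, so that $\sum_j\mu_{I_j}(\tilde{\mathbf w},\hat{\mathbf m}_j)$ is small.*

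This sum is the squared distance from $\tilde{\mathbf w}$ to the trajectories of the identified system. Equations that straddle two intervals are not imposed.

## III. Identification via Rescaled Gram Matrices

A small example shows why the ordinary Gram matrix cannot certify a model. Take $y_t=t/\sqrt T$ and the model $y_t-y_{t-1}=0$. Then $\mathbf m^T\mathbf H\mathbf H^T\mathbf m<1$, far below the fluctuation of order $\sqrt T$ that noise would cause. Yet the misfit is $(T^2-1)/12$. By (1), the residual has to be weighted by a matrix that depends on the unknown model.

We obtain this weight from a real positive definite matrix $\mathbf X=\mathbf L\mathbf L^T$, where $\mathbf L$ is $d\times d$ with columns $\mathbf l_i$. For an interval $J$ of length $T>n$, define

$$\boldsymbol\Gamma=\sum_i\mathbf T_{\mathbf l_i}\mathbf T_{\mathbf l_i}^T,\qquad
\mathbf G=\mathbf L^T\mathbf H\boldsymbol\Gamma^{-1}\mathbf H^T\mathbf L,$$

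$$\boldsymbol\Theta_k=\frac{\mathbf L^T\mathbf Z_k}{\|\mathbf L^T\mathbf Z_k\|_F},\qquad
\mathbf Q_k=\operatorname{Re}(\boldsymbol\Theta_k\boldsymbol\Theta_k^*),$$

$$\mathbf Q=\sum_{k=0}^{T-1}\mathbf Q_k,\qquad
\mathbf V=\mathbf Q_0+\sum_{k=0}^{T-2}|\mathbf Q_{k+1}-\mathbf Q_k|.$$

Here $\mathbf H$ is built from $\mathbf w$. We write $\tilde{\mathbf H},\tilde{\mathbf G}$ for the noise-free versions. Each $\mathbf Q_k$ is positive semidefinite with unit trace. The test matrix is

$$\mathbf S_J(\mathbf X)=\mathbf G-(1+\epsilon)\mathbf Q-\kappa\mathbf V,\qquad
\epsilon=\sqrt{n\ell/T},\quad\kappa=c_0^2\ell(1+1/\epsilon), \tag{3}$$

where $c_0$ is a sufficiently large constant depending only on A.2. The term $\mathbf Q$ accounts for the mean noise contribution, and $\epsilon\mathbf Q+\kappa\mathbf V$ for its fluctuation.

For an interval $I$ starting at $t_0$, let $\mathcal J(I)$ consist of those intervals

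$$I\cap[t_0+i2^j,\ t_0+(i+2)2^j),\qquad i,j\ge0,\quad2^j\le|I|,$$

that are longer than $n$. Their total length is $O(|I|\ell)$. Every $J\subseteq I$ longer than $n$ lies in a member of length at most $4|J|$. In particular, $I\in\mathcal J(I)$ if $|I|>n$.

---

**Algorithm 1** Switched EIV identification

**Step 1: Data segmentation.** Start at $t=1$. By doubling the length and then bisecting, find $t'$ such that Algorithm 2 accepts $[t,t']$, and either $t'=N$ or it rejects $[t,t'+1]$. Record $I_j=[t,t']$ and its matrix $\mathbf X_j=\mathbf L_j\mathbf L_j^T$. Continue from $t'+1$ until the record is exhausted.

**Step 2: Subsystem identification.** For each $j$, draw $\lceil7\log_2N\rceil$ independent standard complex Gaussian vectors $\boldsymbol\xi$. Let $\hat{\mathbf m}_j$ be the candidate $\mathbf L_j\boldsymbol\xi$ with the least measured misfit on $I_j$.

**Step 3 (optional): Real coefficients.** Apply Lemma 6 to each $\hat{\mathbf m}_j$.

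---

**Algorithm 2** Test of an interval $I$

Set $\mathbf X=\mathbf I$ and $R=\big\lceil8d\log\big(8(2N)^n(1+\|\mathbf w\|+c_0\sqrt N)\big)\big\rceil$. Repeat $R$ times:

1. Look for $J\in\mathcal J(I)$ such that $\mathbf S=\mathbf S_J(\mathbf X)$ satisfies $\operatorname{tr}\mathbf S>\frac12\|\mathbf S\|_*$.
2. If there is none, **accept** and return $\mathbf X$.
3. Otherwise, set $\mathbf X\leftarrow\mathbf L(\mathbf I+\mathbf S/\|\mathbf S\|_*)^{-1}\mathbf L^T$.

If no pass accepts, **reject**.

---

**Theorem 1.** *Assume A.1 and A.2, and put*

$$\mathcal E\doteq\sqrt{nKN}\,\ell^{3/2}+nK\ell^3 .$$

*Steps 1 and 2 of Algorithm 1 take $O\big(Nn^3\ell^2[n\ell+\log(1+\|\mathbf w\|)]\big)$ operations. With probability at least $1-1/N$, the following all hold.*

*(i) The number of intervals satisfies $\hat K\le K$.*

*(ii) The noise-free misfit satisfies $\sum_j\mu_{I_j}(\tilde{\mathbf w},\hat{\mathbf m}_j)\le C\mathcal E$.*

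*(iii) The measured misfit satisfies $\sum_j\mu_{I_j}(\mathbf w,\hat{\mathbf m}_j)\le N+C\mathcal E$. Every partition into at most $K$ intervals, with any models of orders $(n_a,n_b)$, has measured misfit at least $N-C\mathcal E$.*

*(iv) No $I_j$ contains an interval $J$ with $\inf_{\mathbf m}\mu_J(\tilde{\mathbf w},\mathbf m)>C\ell D(|J|)$.*

*Statements (ii) and (iii) also hold for the real models of Step 3.*

The rest of this section analyzes the steps.

### A. Step 1: Data Segmentation

We first show that intervals without a switch are accepted. Lemma 2 says that the fluctuation allowance in (3) has small trace. Lemma 3 says that it is nevertheless sufficient for every prefilter.

**Lemma 2.** *For every $\mathbf X\succ0$, $\operatorname{tr}\mathbf V\le14n$. Hence $\operatorname{tr}(\epsilon\mathbf Q+\kappa\mathbf V)\le CD(T)$.*

**Lemma 3.** *Fix $J$ with $|J|>n$ and a real model $\mathbf m$ with $\mu_J(\tilde{\mathbf w},\mathbf m)\le1$. With probability at least $1-N^{-7}$,*

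$$(\mathbf L^{-1}\mathbf m)^T\,\mathbf S_J(\mathbf X)\,(\mathbf L^{-1}\mathbf m)\le0\qquad\text{for all }\mathbf X=\mathbf L\mathbf L^T\succ0.$$

Thus an update never removes such a model from the ellipsoid $\{\mathbf m:\mathbf m^T\mathbf X^{-1}\mathbf m\le1\}$. Each update does reduce the volume of this ellipsoid by a constant factor, which limits the number of updates.

**Theorem 2.** *With probability at least $1-3N^{-4}$, Algorithm 2 accepts every interval on which $s_t$ is constant.*

### B. Handling Noise

We next show that acceptance constrains the noise-free data, whether or not the interval contains a switch. The following bound does not depend on any condition number.

**Lemma 4.** *Fix $J$ with $|J|>n$. Consider all matrices $\mathbf P=\mathbf T_{\mathbf m}^*\boldsymbol\Gamma^{-1}\mathbf T_{\mathbf m}$, where $\mathbf m\in\mathbb C^d$ and $\boldsymbol\Gamma\succ0$ is Hermitian Toeplitz with bandwidth $n$. With probability at least $1-N^{-7}$, all of them satisfy*

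$$\big|\mathbf w^T\mathbf P\mathbf w-\tilde{\mathbf w}^T\mathbf P\tilde{\mathbf w}-\operatorname{tr}\mathbf P\big|
\le\tfrac12\tilde{\mathbf w}^T\mathbf P\tilde{\mathbf w}+C\big(\sqrt{n\ell}\,\|\mathbf P\|_F+n\ell\|\mathbf P\|_2\big).$$

For $\boldsymbol\Gamma=\mathbf T_{\mathbf m}\mathbf T_{\mathbf m}^*$, the matrix $\mathbf P$ is a projection of rank $T-n$. So every model satisfies

$$\tfrac12\mu_J(\tilde{\mathbf w},\mathbf m)-CD(T)\le\mu_J(\mathbf w,\mathbf m)-T\le\tfrac32\mu_J(\tilde{\mathbf w},\mathbf m)+CD(T). \tag{4}$$

This also holds, trivially, when $T\le n$.

**Theorem 3.** *On the event of Lemma 4, every $\mathbf X\succ0$ with $\operatorname{tr}\mathbf S_J(\mathbf X)\le\frac12\|\mathbf S_J(\mathbf X)\|_*$ satisfies $\operatorname{tr}\tilde{\mathbf G}\le CD(|J|)$.*

### C. Steps 2 and 3: Subsystem Identification

Rounding $\mathbf X$ to a single model loses a logarithmic factor. The next lemma holds for any fixed signal, so it can be applied to the unobserved $\tilde{\mathbf w}$. The loss therefore multiplies the small noise-free misfit, and not the measured misfit, which is of order $T$.

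**Lemma 5.** *Fix $J$ with $T=|J|>n$, a signal $\tilde{\mathbf w}$ and $\mathbf X\succ0$. If $\boldsymbol\xi$ is standard complex Gaussian, then with probability at least $1/2$,*

$$\mu_J(\tilde{\mathbf w},\mathbf L\boldsymbol\xi)\le8(1+\log4T)\operatorname{tr}\tilde{\mathbf G}.$$

Almost surely the resulting model has $a_0\ne0$, so it can be written in ARX form.

**Lemma 6.** *Let $\mathbf m$ be a complex model with $a_0\ne0$. By factoring one polynomial of degree at most $n$, one obtains a real model $\mathbf m'$ of orders $(2n_a,n_a+n_b)$, with $a'_0\ne0$, such that*

$$\mu_J(\mathbf x,\mathbf m')\le2\mu_J(\mathbf x,\mathbf m)$$

*for every $J$ and every real $\mathbf x$. The left side is defined by (1) with the enlarged orders.*

### D. Switching Instants and Coefficients

Where the data happen to be informative, the same run also locates the switches and gives real estimates of the true orders. Let $\lambda_1(J)\le\lambda_2(J)$ be the two smallest eigenvalues of $\tilde{\mathbf H}\tilde{\mathbf H}^T$ on $J$. If $\lambda_1(J)>0$, then $J$ contains a switch.

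**Corollary 1.** *On the event of Theorem 1, the following hold.*

*(a) Suppose $K-1$ disjoint intervals $J$ each satisfy $\lambda_1(J)>CnD(|J|)$. Then $\hat K=K$, and exactly one estimated switch falls inside each of them.*

*(b) Suppose a single subsystem $\mathbf m$ is active on $J\subseteq I_j$, and $\lambda_2(J)>0$. The angle $\theta$ between $\mathbf m$ and a principal eigenvector of $\mathbf X_j$ satisfies $\sin^2\theta\le CnD(|J|)/\lambda_2(J)$.*

## IV. Optimality of the Rate

The next result applies to any estimator, whatever its running time or model class.

**Theorem 4.** *Let $n_a=n_b=n$, let $N\ge nK$, and let the noise be standard Gaussian. Consider a possibly randomized estimator that returns a linear subspace $\hat{\mathcal B}\subset\mathbb C^{2N}$ of codimension at least $N/2$. There is a signal $\tilde{\mathbf w}$ satisfying (2) and A.1 for which*

$$\Pr\big\{\operatorname{dist}^2(\tilde{\mathbf w},\hat{\mathcal B})\ge c\sqrt{nKN}\big\}\ge c,$$

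*where $c>0$ is universal.*

For $N\ge4nK$, the trajectories of any solution of Problem 1, even one of order $2n$, form such a subspace. Hence Theorem 1(ii) is optimal within a factor $O(\ell^{3/2})$ when $N\ge4nK\ell^3$. Up to logarithms, the worst-case misfit per sample can be driven to zero exactly when the average dwell time $N/K$ is large compared with $n$.

## V. Conclusions

EIV switched ARX systems can be fitted at the minimax misfit rate, up to logarithms, in nearly linear time. No dwell time, separation, stability, excitation or noise threshold is required, and the cost does not depend on the number of subsystems.

The results are theoretical, and we have not tested the algorithm numerically. Three questions remain open: attaining the same misfit with real coefficients at the true orders, imposing the equations that straddle a switch, and adapting to the faster rates possible under strong excitation.

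## Appendix

### Proof of Lemma 1

Each $\mathbf T_{\mathbf m_i}$ consists of the last $T-n$ rows of the circular residual map. So $\boldsymbol\Gamma$ is the trailing principal block of the circulant matrix $\mathbf C\succ0$ with eigenvalues $A_k$. By the Schur complement formula, the minimum of $\mathbf x^*\mathbf C^{-1}\mathbf x$ over vectors with trailing block $\mathbf r$ is $\mathbf r^*\boldsymbol\Gamma^{-1}\mathbf r$. Diagonalizing $\mathbf C$ gives the claim. □

### Proof of Lemma 2

Regard the $\boldsymbol\Theta_k$ as unit vectors in $\mathbb R^{4d}$, and let $\mathbf g$ be standard Gaussian in that space. The angle between $\boldsymbol\Theta_k$ and $\boldsymbol\Theta_{k+1}$ equals $\pi$ times the probability that their inner products with $\mathbf g$ have opposite signs.

These are signs of values of $\omega\mapsto\langle\mathbf g,\mathbf L^T\mathbf Z(\omega)\rangle$. This function is a real trigonometric polynomial of degree at most $n$, so it changes sign at most $2n$ times. The angles therefore sum to at most $2\pi n$, and

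$$\sum_k\|\boldsymbol\Theta_{k+1}-\boldsymbol\Theta_k\|_F\le2\pi n .$$

Taking real parts does not increase the nuclear norm, so

$$\|\mathbf Q_{k+1}-\mathbf Q_k\|_*\le\|\boldsymbol\Theta_{k+1}\boldsymbol\Theta_{k+1}^*-\boldsymbol\Theta_k\boldsymbol\Theta_k^*\|_*\le2\|\boldsymbol\Theta_{k+1}-\boldsymbol\Theta_k\|_F .$$

Thus $\operatorname{tr}\mathbf V\le1+4\pi n\le14n$. The last claim follows from $\operatorname{tr}\mathbf Q=T$ and $\epsilon T=n\ell/\epsilon=\sqrt{nT\ell}$. □

### Proof of Lemma 3

Choose a deterministic $\boldsymbol\zeta$ with $\|\boldsymbol\zeta\|\le1$ and $\mathbf T_{\mathbf m}(\tilde{\mathbf w}-\boldsymbol\zeta)=0$. Then $\mathbf T_{\mathbf m}\mathbf w=\mathbf T_{\mathbf m}(\mathbf e+\boldsymbol\zeta)$. Write $\mathbf m^T\mathbf Z_k=\|\mathbf m^T\mathbf Z_k\|\,\mathbf p_k$ with deterministic unit row vectors $\mathbf p_k$, and set

$$\chi_k=|\mathbf p_k(\hat{\mathbf e}_k+\hat{\boldsymbol\zeta}_k)|^2 .$$

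For a set $F$ of consecutive frequency indices, $\sum_{k\in F}\chi_k=\|\boldsymbol\Pi_F(\mathbf e+\boldsymbol\zeta)\|^2$, where $\boldsymbol\Pi_F$ is a fixed orthogonal projection of rank $|F|$. Apply Fact 1 to the at most $N^2$ such projections. For $c_0$ large enough, with probability at least $1-N^{-7}$, every $F$ satisfies

$$\sum_{k\in F}\chi_k\le\big(\sqrt{|F|}+c_0\sqrt\ell\big)^2\le(1+\epsilon)|F|+\kappa. \tag{5}$$

This event does not involve $\mathbf X$.

Now take any $\mathbf X$, and put $\mathbf v=\mathbf L^{-1}\mathbf m$ and

$$f_k=\mathbf v^T\mathbf Q_k\mathbf v=\|\mathbf m^T\mathbf Z_k\|^2/\|\mathbf L^T\mathbf Z_k\|_F^2 .$$

Using the circular residual of $\mathbf e+\boldsymbol\zeta$ in Lemma 1 gives $\mathbf v^T\mathbf G\mathbf v\le\sum_kf_k\chi_k$.

Let $\nu(\tau)$ be the number of maximal runs of consecutive indices in $\{k:f_k>\tau\}$. Counting their left endpoints,

$$\int_0^\infty\nu(\tau)\,d\tau=f_0+\sum_k(f_{k+1}-f_k)_+\le\mathbf v^T\mathbf V\mathbf v .$$

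Applying (5) to each run yields

$$\sum_kf_k\chi_k=\int_0^\infty\sum_{k:f_k>\tau}\chi_k\,d\tau\le(1+\epsilon)\mathbf v^T\mathbf Q\mathbf v+\kappa\,\mathbf v^T\mathbf V\mathbf v .\qquad\square$$

### Proof of Theorem 2

We first show that every real model satisfies

$$\|\mathbf T_{\mathbf m}^T\mathbf x\|\ge(2N)^{-n}\|\mathbf m\|\|\mathbf x\|. \tag{6}$$

Consider multiplication by $\alpha+\beta z$ on polynomials with at most $N$ coefficients. Its matrix has a square bidiagonal submatrix whose diagonal entry is the larger of $\alpha,\beta$ in modulus. The inverse of that submatrix has norm at most $N/\max\{|\alpha|,|\beta|\}$.

Factor a polynomial $p$ of degree at most $n$ into such terms. Its coefficient norm is at most $\prod(|\alpha|+|\beta|)$, so $\|px\|\ge(2N)^{-n}\|p\|\|x\|$. The two blocks of $\mathbf T_{\mathbf m}^T\mathbf x$ are products of this kind, which proves (6).

For a true subsystem, let $\mathbf m_0$ be its model scaled to norm $1/2$. For $1\le i\le d$, obtain $\mathbf m_i$ by adding

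$$\gamma=\frac{(2N)^{-n}}{4(1+\|\tilde{\mathbf w}\|)}$$

to the $i$th coordinate of $\mathbf m_0$. On any $J$ where only this subsystem is active, $\|\mathbf T_{\mathbf m_i}\tilde{\mathbf w}\|\le\gamma\|\tilde{\mathbf w}\|$. Since $\|\mathbf m_i\|\ge1/4$, (1) and (6) give $\mu_J(\tilde{\mathbf w},\mathbf m_i)\le1$.

There are at most $N^2$ such intervals, each with $d+1\le2N$ models. With probability at least $1-3N^{-4}$, Lemma 3 holds for all these pairs, and also $\|\mathbf e\|\le c_0\sqrt N$.

On this event, run Algorithm 2 on an interval without switches. At an update, let $\sigma_\pm=\operatorname{tr}\mathbf S_\pm/\|\mathbf S\|_*$. Then $\sigma_+>3/4$ and $\sigma_-<1/4$, so the update preserves positive definiteness. It multiplies $\det\mathbf X^{-1}$ by

$$\det(\mathbf I+\mathbf S/\|\mathbf S\|_*)\ge(1+\sigma_+)(1-\sigma_-)\ge21/16 .$$

By Lemma 3, no update increases $\mathbf m_i^T\mathbf X^{-1}\mathbf m_i$, so these quantities stay below $1$. The triangle inequality for $\mathbf m_i-\mathbf m_0$ gives $(\mathbf X^{-1})_{ii}\le4/\gamma^2$. Hadamard's inequality then gives $\det\mathbf X^{-1}\le(2/\gamma)^{2d}$. The number of updates is therefore at most

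$$\frac{2d\log(2/\gamma)}{\log(21/16)}<R,$$

where we used $\|\tilde{\mathbf w}\|\le\|\mathbf w\|+c_0\sqrt N$. Hence the interval is accepted. □

### Proof of Lemma 4

We may replace $\mathbf P$ by its real part. This preserves positive semidefiniteness, the trace and real quadratic forms, and does not increase either norm. By homogeneity we may also multiply by $\det\boldsymbol\Gamma$. The entries of $\mathbf P$ are then polynomials of degree at most $N$ in at most $2d+2n+1\le9n$ real parameters.

Put $\mathbf g=\mathbf P\tilde{\mathbf w}$, and consider the polynomials

$$P_{ij}-r\operatorname{tr}\mathbf P,\qquad g_i,\qquad g_i^2-r^2\|\mathbf g\|^2,\qquad r\in N^{-3}\mathbb Z\cap[-1,1].$$

By Fact 2 they have at most $e^{Cn\ell}$ sign patterns. For each pattern realized by an admissible $\mathbf P\ne0$, fix one representative $\mathbf P'$, with corresponding vector $\mathbf g'$. These choices are deterministic.

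Normalize all matrices to unit trace. A matrix and its representative satisfy $\|\mathbf P-\mathbf P'\|_F\le2N^{-2}$. Moreover, either $\mathbf g=\mathbf g'=0$, or their unit vectors differ by at most $N^{-3}$ in each entry.

Apply Fact 1 to all representatives, with $\tau$ a large multiple of $n\ell$, and require also $\|\mathbf e\|^2\le CN$. The total failure probability is at most $N^{-7}$.

Replacing $\mathbf P'$ by $\mathbf P$ changes the quadratic form in $\mathbf e$ by at most $C/N$, and each norm by at most $2N^{-2}$. Since $\|\mathbf P\|_2\ge1/(2N)$, these errors can be absorbed, giving

$$|\mathbf e^T\mathbf P\mathbf e-\operatorname{tr}\mathbf P|\le C\big(\sqrt{n\ell}\|\mathbf P\|_F+n\ell\|\mathbf P\|_2\big).$$

In the same way, $|\mathbf g^T\mathbf e|\le C\sqrt{n\ell}\|\mathbf g\|$. As $\|\mathbf g\|^2\le\|\mathbf P\|_2\,\tilde{\mathbf w}^T\mathbf P\tilde{\mathbf w}$, it follows that

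$$2|\mathbf g^T\mathbf e|\le\tfrac12\tilde{\mathbf w}^T\mathbf P\tilde{\mathbf w}+Cn\ell\|\mathbf P\|_2 .$$

Expanding $\mathbf w^T\mathbf P\mathbf w$ completes the proof. □

### Proof of Theorem 3

For $\mathbf v\in\mathbb R^d$, let $\mathbf P_{\mathbf v}=\mathbf T_{\mathbf L\mathbf v}^T\boldsymbol\Gamma^{-1}\mathbf T_{\mathbf L\mathbf v}$. This matrix belongs to the family of Lemma 4. It satisfies $\mathbf w^T\mathbf P_{\mathbf v}\mathbf w=\mathbf v^T\mathbf G\mathbf v$, and likewise for $\tilde{\mathbf w}$ and $\tilde{\mathbf G}$.

Define the symmetric matrix $\mathbf Q'$ by $\mathbf v^T\mathbf Q'\mathbf v=\operatorname{tr}\mathbf P_{\mathbf v}$. Then $\operatorname{tr}\mathbf Q'=\operatorname{tr}(\boldsymbol\Gamma^{-1}\boldsymbol\Gamma)=T-n$.

By Lemma 1, every $\mathbf x\in\mathbb C^{2T}$ satisfies

$$\mathbf x^*\mathbf P_{\mathbf v}\mathbf x\le\sum_k|\mathbf v^T\boldsymbol\Theta_k\hat{\mathbf x}_k|^2 .$$

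The form on the right has eigenvalues $f_k=\mathbf v^T\mathbf Q_k\mathbf v$, together with zeros. Hence

$$\mathbf Q'\preceq\mathbf Q,\qquad\|\mathbf P_{\mathbf v}\|_F^2\le\sum_kf_k^2,\qquad\|\mathbf P_{\mathbf v}\|_2\le\max_kf_k .$$

Let $\boldsymbol\Pi$ be any orthogonal projection in $\mathbb R^d$. With the data held fixed, draw $\mathbf v\sim\mathcal N(0,\boldsymbol\Pi)$. Each $f_k$ is a sum of squared standard normals with nonnegative weights totaling at most one. So $\mathbb Ef_k^2\le3$ and $\mathbb Ee^{f_k/4}\le\sqrt2$, which give

$$\mathbb E\|\mathbf P_{\mathbf v}\|_F\le\sqrt{3T},\qquad\mathbb E\|\mathbf P_{\mathbf v}\|_2\le C\ell .$$

Average the lower bound of Lemma 4 over $\mathbf v$. Using $\operatorname{tr}\boldsymbol\Pi(\mathbf Q-\mathbf Q')\le n$ and Lemma 2, we obtain

$$\operatorname{tr}(\boldsymbol\Pi\mathbf S)\ge\tfrac12\operatorname{tr}(\boldsymbol\Pi\tilde{\mathbf G})-CD(T). \tag{7}$$

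Taking $\boldsymbol\Pi$ onto the negative eigenspace of $\mathbf S$ gives $\operatorname{tr}\mathbf S_-\le CD(T)$. The hypothesis says that $\operatorname{tr}\mathbf S_+\le3\operatorname{tr}\mathbf S_-$, so $\operatorname{tr}\mathbf S\le CD(T)$. Now take $\boldsymbol\Pi=\mathbf I$ in (7). □

### Proof of Lemma 5

Let $A_k=\|\mathbf L^T\mathbf Z_k\|_F^2$. For each $i$, take the minimizer in Lemma 1 for $\mathbf r=\mathbf T_{\mathbf l_i}\tilde{\mathbf w}$, and collect the values at frequency $k$ into $\boldsymbol\rho_k\in\mathbb C^d$. Then $\operatorname{tr}\tilde{\mathbf G}=\sum_kc_k$, where $c_k=\|\boldsymbol\rho_k\|^2/A_k$.

By linearity, $\boldsymbol\xi^T\boldsymbol\rho_k$ is the DFT of an extension of $\mathbf T_{\mathbf L\boldsymbol\xi}\tilde{\mathbf w}$. Lemma 1 for the single model $\mathbf L\boldsymbol\xi$ gives, almost surely,

$$\mu_J(\tilde{\mathbf w},\mathbf L\boldsymbol\xi)\le\sum_k\frac{|\boldsymbol\xi^T\boldsymbol\rho_k|^2}{A_k\|\boldsymbol\xi^T\boldsymbol\Theta_k\|^2}\le2\sum_kc_kY_k .$$

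In the last step we kept only a column of $\boldsymbol\Theta_k$ with squared norm at least $1/2$. Each $Y_k$ is a ratio $|g_1|^2/|g_2|^2$, where $g_1,g_2$ are unit variance linear forms in $\boldsymbol\xi$.

Write $g_1=\alpha g_2+\beta g_3$, with $|\alpha|^2+|\beta|^2=1$ and $g_3$ standard and independent of $g_2$. Then $Y_k\le1+|g_3|^2/|g_2|^2$. The squared moduli are independent exponentials, so $\Pr\{Y_k>y\}\le1/y$ for $y\ge1$.

Consequently $\max_kY_k\le4T$ with probability at least $3/4$, and $\mathbb E\min\{Y_k,4T\}\le1+\log4T$. By Markov's inequality,

$$\sum_kc_k\min\{Y_k,4T\}\le4(1+\log4T)\sum_kc_k$$

with probability at least $3/4$. Intersecting the two events proves the claim. □

### Proof of Lemma 6

Identify $\mathbf m$ with the polynomial pair $(a(z),b(z))$, and let a bar over a polynomial conjugate its coefficients. The function

$$\psi(z)=a(z)a(1/z)+b(z)b(1/z)$$

is a polynomial of degree at most $n$ in $z+1/z$. Each of its factors can be written as

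$$z+z^{-1}-\lambda-\lambda^{-1}=-\lambda^{-1}(1-\lambda z)(1-\lambda/z).$$

Thus, if $\psi\not\equiv0$, we have $\psi(z)=g(z)g(1/z)$ with $\deg g\le n$ and $g(0)\ne0$. If $\psi\equiv0$, take $g=1$.

Put $\mathbf p=e^{i\phi}\bar g\,\mathbf m$ and $\mathbf m'=\mathbf p+\bar{\mathbf p}$, choosing $\phi\in\{0,\pi/4\}$ so that $a_0'\ne0$. On the unit circle,

$$\mathbf p(z)\,\bar{\mathbf p}(z)^*=e^{2i\phi}|\psi(z)|^2,$$

which has nonnegative real part. Hence $\|\mathbf m'(z)\|^2\ge\|\mathbf p(z)\|^2+\|\bar{\mathbf p}(z)\|^2$.

The claim is trivial if $|J|\le2n$. Otherwise, the last inequality compares Toeplitz symbols, and gives

$$\mathbf T_{\mathbf m'}\mathbf T_{\mathbf m'}^*\succeq\mathbf B\mathbf B^*,\qquad\mathbf B=[\mathbf T_{\mathbf p}\ \ \mathbf T_{\bar{\mathbf p}}].$$

If $\mathbf x$ is real and $\mathbf T_{\mathbf m}(\mathbf x-\mathbf v)=0$, then $\mathbf T_{\mathbf m'}\mathbf x=\mathbf B[\mathbf v;\bar{\mathbf v}]$. By (1), $\mu_J(\mathbf x,\mathbf m')\le2\|\mathbf v\|^2$. □

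### Proof of Theorem 1

Require the event of Theorem 2, and the events of Lemma 4 for all intervals at both the original and the enlarged orders. Require also that, for each $I_j$ longer than $n$, some candidate in Step 2 satisfies the bound of Lemma 5. Given the data, this last requirement fails with probability at most $N\cdot N^{-7}$. The total failure probability is at most $6N^{-4}\le1/N$.

*(i)* If $I_j=[t,t']$ is not the last interval, then $[t,t'+1]$ was rejected. By Theorem 2, $s_\tau\ne s_{\tau+1}$ for some $\tau\in I_j$. The intervals are disjoint, so $\hat K-1\le K-1$.

*(ii)* By Theorem 3 and Lemma 5, some candidate for $I_j$ has noise-free misfit at most $C\ell D(|I_j|)$. By (4), the candidate with least measured misfit satisfies the same bound with a larger constant. For any partition into at most $K$ intervals, Cauchy–Schwarz gives

$$\sum_j\ell D(|I_j|)\le\mathcal E .$$

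*(iii)* Sum the upper bound in (4) over the output intervals, and use (ii). For the second claim, sum the lower bound in (4) over the competing partition.

*(iv)* Let $J\subseteq I_j$ be longer than $n$. It lies in some $J'\in\mathcal J(I_j)$ with $|J'|\le4|J|$. Theorem 3 and Lemma 5 give a model with noise-free misfit at most $C\ell D(|J|)$ on $J'$, and hence on $J$.

For the real models, (ii) follows from Lemma 6. Then (iii) follows from (4) at the enlarged orders.

*Cost.* Since $\boldsymbol\Gamma$ is banded, computing $\mathbf G$ takes $O(|J|n^2)$ operations. So does computing $\mathbf Q$ and $\mathbf V$, because each $\mathbf Q_{k+1}-\mathbf Q_k$ is given in factored form with rank at most eight. The remaining $O(n^3)$ operations are covered because $|J|>n$. One test of $I$ therefore costs $O(R|I|\ell n^2)$.

Finding $I_j$ takes $O(\ell)$ tests, on intervals of length at most $2|I_j|$. Bisection needs no monotonicity, since it maintains one accepted and one rejected endpoint. Summing over $j$ gives $O(RN\ell^2n^2)$, which also covers Step 2. □

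### Proof of Corollary 1

Take $J\subseteq I_j$, and choose $J'$ as in the proof of (iv). On $J'$,

$$\|\boldsymbol\Gamma\|_2\le\max_k\|\mathbf L_j^T\mathbf Z_k\|_F^2\le(n+1)\operatorname{tr}\mathbf X_j .$$

Let $\mathbf Y=\mathbf X_j/\operatorname{tr}\mathbf X_j$. The matrix $\tilde{\mathbf H}\tilde{\mathbf H}^T$ increases with the interval, so Theorem 3 gives, on $J$,

$$\operatorname{tr}(\mathbf Y\tilde{\mathbf H}\tilde{\mathbf H}^T)\le CnD(|J|). \tag{8}$$

In particular, $\lambda_1(J)\le CnD(|J|)$. Each interval in (a) must therefore contain an estimated switch. There are at most $K-1$ of these, which proves (a).

For (b), normalize $\|\mathbf m\|=1$. Then $\tilde{\mathbf H}\tilde{\mathbf H}^T\succeq\lambda_2(J)(\mathbf I-\mathbf m\mathbf m^T)$, so (8) gives

$$1-\mathbf m^T\mathbf Y\mathbf m\le\beta\doteq CnD(|J|)/\lambda_2(J).$$

Hence $\|\mathbf Y\|_2\ge1-\beta$ and $\|\mathbf Y\|_2\sin^2\theta\le\beta$. It follows that $\sin^2\theta\le2\beta$. □

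### Proof of Theorem 4

Split $[1,N]$ into $K$ intervals of length at most $2N/K$, with one subsystem for each. Set all $a_k(j)=0$, and draw the coefficients $\mathbf b=(b_k(j))$ independently from $\mathcal N(0,1/n)$. Let $\mathbf z=(z_{1-n},\dots,z_N)$ be an independent standard Gaussian vector, and put

$$\tilde u_t=\sqrt\alpha\,z_t,\qquad\tilde y_t=\sum_{k=1}^nb_k(s_t)\tilde u_{t-k},\qquad\alpha=2^{-13}\sqrt{nK/N}.$$

Then $\tilde{\mathbf w}=\sqrt\alpha\,\mathbf F\mathbf z$ with $\mathbf F=[\mathbf B;\mathbf U]$, where $\mathbf B$ is linear in $\mathbf b$ and $\mathbf U$ selects $z_1,\dots,z_N$. Independence of the coefficients gives $\mathbb E\mathbf F\mathbf F^T=\mathbf I$.

Each diagonal entry of $\mathbf B\mathbf B^T$ has second moment at most $3$. Each row has at most $2n$ other nonzero entries, each with second moment at most $1/n$. Together with $\mathbb E\|\mathbf B\|_F^2=N$, this gives

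$$\mathbb E\|\mathbf F\mathbf F^T\|_F^2\le8N,\qquad\mathbb E\|\mathbf F\|_F^4\le6N^2 .$$

Given $\mathbf b$, the data have law $\mathcal N(0,\mathbf I+\alpha\mathbf F\mathbf F^T)$. Its divergence from $\mathcal N(0,\mathbf I)$ is at most $\alpha^2\|\mathbf F\mathbf F^T\|_F^2/4$. Therefore

$$\mathcal I(\mathbf b;\mathbf w)\le2\alpha^2N,\qquad
\mathcal I(\mathbf z;\mathbf w\mid\mathbf b)=\tfrac12\mathbb E\log\det(\mathbf I+\alpha\mathbf F\mathbf F^T)\le\alpha N. \tag{9}$$

Let $\mathbf P$ be the real part of the orthogonal projection onto $\hat{\mathcal B}^\perp$. Then $0\preceq\mathbf P\preceq\mathbf I$ and $\operatorname{tr}\mathbf P\ge N/2$. Put

$$q=\operatorname{tr}(\mathbf F^T\mathbf P\mathbf F),\qquad Y=\mathbf z^T\mathbf F^T\mathbf P\mathbf F\mathbf z,$$

so that the squared distance equals $\alpha Y$. By data processing, the upper bounds in (9) also hold with $\mathbf P$ in place of $\mathbf w$.

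*Averaging over the coefficients.* For fixed $\mathbf P$, $q=\|\mathbf P^{1/2}\mathbf F\|_F^2$ is the squared norm of an affine function of the standard Gaussian vector $\sqrt n\,\mathbf b$. Its mean is $\operatorname{tr}\mathbf P$. The linear part of this function has squared operator norm at most $\Lambda=2N/(nK)$.

For a standard normal $g$ and $0\le\lambda\le\Lambda$,

$$\mathbb Ee^{-(x+\sqrt\lambda g)^2/(2\Lambda)}=(1+\lambda/\Lambda)^{-1/2}e^{-x^2/(2(\Lambda+\lambda))}\le e^{-(x^2+\lambda)/(4\Lambda)} .$$

Multiplying over singular directions gives $\mathbb E_{\mathbf b}\,e^{(N/4-q)/(2\Lambda)}\le1$. For the estimator's $\mathbf P$, Fact 3 and (9) now give

$$\mathbb Eq\ge N/4-4\Lambda\alpha^2N\ge N/8 .$$

*Averaging over the input.* For fixed $\mathbf b$ and $\mathbf P$, and any $\eta>0$,

$$\mathbb E_{\mathbf z}e^{-\eta Y}=\det(\mathbf I+2\eta\mathbf F^T\mathbf P\mathbf F)^{-1/2}\le\exp\big(-\eta q+\eta^2\|\mathbf F\mathbf F^T\|_F^2\big).$$

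Apply Fact 3 conditionally on $\mathbf b$, with $\eta=2^{-8}$. Since $\alpha\le2^{-13}$,

$$\mathbb EY\ge\mathbb Eq-8\eta N-\alpha N/\eta\ge N/16 .$$

Finally, $\mathbb EY^2\le\mathbb E\|\mathbf F\mathbf z\|^4\le3\,\mathbb E\|\mathbf F\|_F^4\le18N^2$. By the Paley–Zygmund inequality, $Y\ge N/32$ with probability at least a universal constant. The same probability bound then holds conditionally on some fixed $(\mathbf b,\mathbf z)$. For that signal, the squared distance is at least $\alpha N/32=2^{-18}\sqrt{nKN}$ with this probability. □
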